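# Sharp root-$n$ thresholds for missing data without a propensity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a population mean can be estimated at the root-$n$ rate if outcomes are missing at random and the propensity score is unspecified. The outcome is linear in $p\asymp n$ Gaussian covariates, with no sparsity, and a fraction $\bar\pi$ of the $n$ outcomes is observed. The covariate law is known only through $N\ge n$ draws; $N=\infty$ means that it is known exactly. When $\lim p/N<1$, the answer is governed by
$$\gamma=\lim\frac{1/(n\bar\pi)-1/n}{1/p-1/N}.$$
If $\gamma<1$, the minimax absolute error is of order $n^{-1/2}$. If $\gamma>1$, root-$n$ estimation is impossible and the minimax error is $n^{-1/2}\gamma^{(1+o(1))\log n/(2\log\log n)}$. When $\lim p/N>1$, no estimator is uniformly consistent. In particular, the least-squares boundary $p=n\bar\pi$ is the true root-$n$ threshold when there is no side information, and a known covariate law moves it to $p=n\bar\pi/(1-\bar\pi)$. The upper bounds are attained in polynomial time. The lower bound combines an exact Gaussian reduction of the unknown-covariance problem with a finite-sample cavity argument.

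## 1 Introduction

We observe $n$ independent triples $(x_i,a_i,a_iy_i)$. Here $x_i\in\mathbb R^p$ is a covariate vector, $y_i$ is an outcome, and $a_i\in\{0,1\}$ records whether the outcome is seen. The target is $\mu=\mathbb E y$ in the model
$$x\sim\mathsf N(\mu_x,\Sigma),\qquad y=\mu+\langle\theta,x-\mu_x\rangle+\varepsilon,\qquad \mathbb P(a=1\mid x,y)=\pi(x).\tag{1}$$
We write $\bar\pi$ for the fraction of observed outcomes.

### 1.1 The inconsistency regime without a propensity model

If $p\asymp n$ and $\theta$ is dense, neither $\theta$ nor $\pi$ can be estimated consistently. Celentano and Wainwright [CW23] call this the *inconsistency regime*. For $p<n\bar\pi$, least squares still estimates $\mu$ at the root-$n$ rate, with no knowledge of $\pi$ or $\Sigma$. Beyond that point, [CW23] obtain consistency from two further inputs: a generalized linear model for $\pi$, and the matrix $\Sigma$.

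Their paper leaves open whether either input is needed. They know of no consistent estimator in this range that dispenses with the propensity model. They also ask for tight lower bounds that reflect how much is known about $\Sigma$, and whether such bounds show a phase transition at $n=p$.

We treat these questions together. The propensity is left arbitrary, and knowledge of the covariate law is measured by $N-n$ additional independent draws of $x$. Away from the boundary cases, root-$n$ estimation in model (1) is possible exactly when
$$\frac1p-\frac1N>\frac1{n\bar\pi}-\frac1n.\tag{2}$$
Uniform consistency has a different threshold, $p=N$. Between the two, we identify the exact leading exponent of the loss relative to $n^{-1/2}$.

### 1.2 Related literature

Least-squares-based estimators under proportional asymptotics are analyzed in [Yad22, JMSS25]. Chen, Liu and Mukherjee [CLM24] strengthen the consistency result of [CW23] to root-$n$ asymptotic normality, and allow unknown $\Sigma$ in part of the range $p<n$. Their moment equations use a generalized linear propensity model. Residual balancing [AIW18] needs no such model, but requires a sparse outcome regression.

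For ordinary regression with unknown covariance, Kong and Valiant [KV18] estimate the explained variance by polynomial approximation of $\Sigma^{-1}$; see also [RLTV08]. The closest work is that of Lu [Lu26]. He finds the minimax rate for a linear functional when $p>n$ and $\Sigma$ is unknown but well conditioned, by analytic continuation of estimated resolvents. That rate is polynomially slower than $n^{-1/2}$. We also continue a resolvent, but use the fact that selection perturbs a Gaussian second-moment matrix by a bounded amount in *Frobenius* norm. The same property makes conjugate gradients converge superlinearly [Win80].

Other ingredients have classical origins. These include leave-one-out analysis [ElK18], the regularized determinant [Sim05], the tridiagonal hard instances of convex optimization [Nes04], and the cavity method for log-concave measures [Tal11, BCPS21]. The strategy of choosing a prior that makes triangular invariance imitate full linear invariance goes back to Giri, Kiefer and Stein [GKS63].

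### 1.3 Outline and notation

Section 2 defines the estimator, and Section 3 states the results. Section 4 proves them from two propositions, which are established in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The $m$th Taylor coefficient of $f$ at zero is $[u^m]f$. Positive constants $c,C$ may change between lines and do not depend on $n$ or on the law within the model. Throughout, $n$ is sufficiently large.

## 2 Debiasing without a propensity model

### 2.1 High-level overview

The estimator interpolates between two weighted regressions. At $u=0$, all covariate vectors have equal weight in the Gram matrix. At $u=1$, the population version of the regression is unbiased for $\mu$. The sample version may be useless at $u=1$, but its first Taylor coefficients at zero are accurate. We recover the population value at one from them by a constrained Padé approximation.

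### 2.2 Construction

Fix a small $\eta>0$. Set aside $\lceil\eta n\rceil$ units, and let $v$ be the average of their vectors $\tilde x_i=(1,x_i)\in\mathbb R^d$, where $d=p+1$. Keep at most $n/\eta$ covariate vectors in total. If $N=\infty$, simulate additional ones up to this number. In this section, Section 4.1 and Appendix A, the symbols $n,N$ denote the remaining sample sizes.

**Weighted regressions.** Let $n_1=\sum_{i\le n}a_i$. For $i\le n$, put $w_i=a_i/n_1-1/n$ and $y_i^*=a_iy_i/n_1$. For $i>n$, put $w_i=y_i^*=0$. With $\omega_i(u)=1/N+uw_i$, define
$$\widehat F(u)=v^\top\Big(\sum_{i=1}^N\frac{\omega_i(u)\tilde x_i\tilde x_i^\top}{1-d\omega_i(u)}\Big)^{-1}\sum_{i=1}^N\frac{\tilde x_iy_i^*}{1-d\omega_i(u)}.\tag{3}$$
The denominators are degrees-of-freedom adjustments. The threshold (2) enters through the identities
$$\sum_i\omega_i(u)=1,\qquad 1-d\sum_i\omega_i(u)\omega_i(u')=\Big(1-\frac dN\Big)(1-\hat\gamma uu'),\qquad \hat\gamma=\frac{1/n_1-1/n}{1/d-1/N}.\tag{4}$$

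**Continuation.** Let $k=\lceil(1+\eta)\log n/\log\log n\rceil$, and let $C_0$ be a large constant. Call a pair $(f,q)$ of real polynomials of degree at most $k$ *feasible* if $q(1)=1$ and the $m$th coefficients of both are bounded in absolute value by $C_0^{m+1}/\sqrt{m!}$. Choose a feasible pair $(\hat f,\hat q)$ minimizing
$$\mathcal L(f,q)=\sum_{m=0}^k\big|[u^m](q\widehat F-f)\big|.\tag{5}$$
The estimate $\hat\mu$ is $\hat f(1)$, truncated to the interval $[-M,M]$ of Assumption A1 below.

The required coefficients of $\widehat F$ follow from one matrix inversion and a power-series recursion. Problem (5) is a linear program with $O(k)$ variables.

## 3 Theoretical guarantees

### 3.1 Assumptions

Fix $\bar\pi\in(0,1)$ and $M\ge2$.

**Assumption A1.** The data follow (1), where:

- (a) $\mu_x$ and $\Sigma\succ0$ are arbitrary.
- (b) $|\mu|\le M$ and $\theta^\top\Sigma\theta\le M^2$. The noise is $\mathsf N(0,\sigma^2)$, independent of $(x,a)$, with $\sigma\le M$.
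- (c) $\pi:\mathbb R^p\to[0,1]$ is any measurable function with $|\mathbb E\pi(x)-\bar\pi|\le n^{-1/4}$.

No smoothness or pointwise overlap is required. Let
$$\mathfrak M_n=\inf_{\hat\mu}\ \sup_{\text{A1}}\ \mathbb E|\hat\mu-\mu|.$$
Estimators may use the $N-n$ additional covariate vectors, or the pair $(\mu_x,\Sigma)$ if $N=\infty$. We assume that $p/n$ has a limit in $(0,\infty)$ and that $p/N$ converges. When $\lim p/N<1$, set
$$\gamma_n=\frac{1/(n\bar\pi)-1/n}{1/p-1/N},\qquad\gamma=\lim\gamma_n\in(0,\infty).$$

### 3.2 The phase diagram

**Theorem 1.** *Under Assumption A1:*

- *(a) If $\lim p/N<1$ and $\gamma<1$, then $\mathfrak M_n\asymp n^{-1/2}$.*
- *(b) If $\lim p/N<1$ and $\gamma\ge1$, then*
$$\mathfrak M_n=n^{-1/2}\exp\Big\{\Big(\frac{\log\gamma}2+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$
- *(c) If $\lim p/N>1$, then $\mathfrak M_n\asymp1$.*

For $\gamma>1$, the factor multiplying $n^{-1/2}$ exceeds every power of $\log n$. The thresholds are as follows.

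| Information about the covariate law | Root-$n$ threshold | Consistency threshold |
|---|---|---|
| None ($N=n$) | $p=n\bar\pi$ | $p=n$ |
| $N-n$ additional draws | $1/p=1/(n\bar\pi)-1/n+1/N$ | $p=N$ |
| Known ($N=\infty$) | $p=n\bar\pi/(1-\bar\pi)$ | None at finite $p/n$ |

For example, suppose that half the outcomes are observed and $p=3n/4$. Consistency then requires no additional data, whereas the root-$n$ threshold is $N=3n$.

The substance of Theorem 1 lies in the next two results.

**Theorem 2.** *Suppose $\lim p/N<1$, and let $\gamma'>\gamma$. If $\eta$ is small enough and $C_0$ is then large enough, the estimator of Section 2 satisfies*
$$\sup_{\mathrm{A1}}\mathbb E|\hat\mu-\mu|\le\frac C{\sqrt n}\sum_{m=0}^k(\gamma')^{m/2}.$$

**Theorem 3.** *Suppose $\lim p/N<1$ and $\gamma>1$, and fix $b>0$. Restrict A1 to laws with $\mu_x=0$, $\sigma^2=2$ and $\sup_x|\pi(x)-\bar\pi|\le3b$. The minimax risk over this subclass is at least*
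$$n^{-1/2}\gamma^{(1-o(1))\log n/(2\log\log n)}.$$

Thus the obstruction is not poor overlap. It occurs arbitrarily close to missingness completely at random. With a known covariate law and a generalized linear propensity, root-$n$ estimation is possible at every ratio $p/n$ [CLM24]. Theorem 3 shows that, above the threshold, some such restriction on the propensity is necessary.

## 4 Proofs

### 4.1 Proof of Theorem 2

The estimator is invariant under invertible affine changes of the covariates. We may therefore take $\mu_x=0$ and $\Sigma=I$. With $\beta=(\mu,\theta)$, we have $\mathbb E|v^\top\beta-\mu|\le Cn^{-1/2}$.

Condition on $v$ and on the indicators $a_i$. We may assume that $|v|\le C$ and that $\iota:=|n_1/n-\mathbb E\pi|\le n^{-1/3}$. The complement has probability at most $e^{-cn^{1/3}}$, and the loss is bounded. For small $\eta$, the ratio $\hat\gamma$ lies in a fixed compact subinterval of $(0,\gamma')$, and $d/N\le1-c$.

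**The population function.** Conditionally, the units are independent, and each $x_i$ has bounded density relative to $\mathsf N(0,I)$. Gaussian moment bounds give, for every fixed $s$,
$$\|t^\top\tilde x_i\|_{L^s}\le C_s|t|,\qquad\|\tilde x_i^\top B\tilde x_i-\operatorname{tr}B\|_{L^s}\le C_s\|B\|_F.\tag{6}$$
Hence the conditional second-moment matrix $S_i$ of $\tilde x_i$ satisfies $\|S_i-I\|_F\le C$.

Let $S=\mathbb E[\tilde x\tilde x^\top\mid a=1]$. For a unit vector $t$ and $s\le1/4$, the unconditional probability that $|t^\top\tilde x|\le s$ is at most $Cs$. Since $\mathbb P(a=1)\ge c$, it follows that $S\succeq cI$.

Put $A=N^{-1}\sum_iS_i$, $T=\sum_iw_iS_i$, and
$$H_u=(A+uT)^{-1},\qquad F(u)=v^\top H_uS\beta.$$
Because $\mathbb E\tilde x\tilde x^\top=I$, we have $\|A-I\|+\|A+T-S\|\le C\iota$. Therefore $|F(1)-v^\top\beta|\le C\iota$, and $\mathbb E\iota\le n^{-1/2}$. It remains to estimate $F(1)$.

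The eigenvalues $t_j$ of $A^{-1/2}TA^{-1/2}$ satisfy $\sum_jt_j^2\le C$ and $1+t_j\ge c$. Define
$$q_0(u)=\prod_j(1+ut_j)e^{-ut_j}.$$
Both $q_0$ and $q_0H_u$ are entire. Using $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and $1+t_j\ge c$, we obtain
$$|q_0(u)|+\|q_0(u)H_u\|\le Ce^{C|u|^2},\qquad q_0(1)\ge c.\tag{7}$$

**Proposition 1.** *There is a fixed integer $L\ge1$ such that, conditionally as above, for all $m\le k$,*
$$\mathbb E\big|[u^m]\,q_0^L(\widehat F-F)\big|\le C(m+1)^C\hat\gamma^{m/2}n^{-1/2}.$$

The proof is in Appendix A.

**Stability of the linear program.** Truncate the Taylor series of $q_0^LF$ and $q_0^L$ at degree $k$. Divide both by the value of the second polynomial at one, and call the result $(f_*,q_*)$. By (7) and Cauchy's estimates, this pair is feasible when $C_0$ is large. Moreover,
$$|f_*(1)-F(1)|\le C^k/\sqrt{k!}=o(n^{-1/2}).$$

Consider the polynomial
$$\hat fq_*-f_*\hat q=\hat q\,(q_*\widehat F-f_*)-q_*(\hat q\widehat F-\hat f).$$
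Its value at one is $\hat f(1)-f_*(1)$. Feasible polynomials have coefficients with bounded absolute sum. The right side and the optimality of $(\hat f,\hat q)$ therefore bound the absolute sum of its coefficients up to degree $k$ by $C\mathcal L(f_*,q_*)$. The left side bounds its $m$th coefficient by $C^m/\sqrt{m!}$ for $m>k$. Thus
$$|\hat f(1)-F(1)|\le C\mathcal L(f_*,q_*)+o(n^{-1/2}).$$
Take expectations and apply Proposition 1, using $(m+1)^C\hat\gamma^{m/2}\le C(\gamma')^{m/2}$. ∎

### 4.2 Proof of Theorem 3

#### Step 1: Reduction to a Gaussian prior

Suppose first that $N<\infty$, and let $X$ be the $N\times p$ covariate matrix. The upper triangular matrices with positive diagonal act by $X\mapsto XB$. This action preserves the subclass in the theorem and the value of $\mu$.

The group is solvable, hence amenable, so the Hunt–Stein theorem applies [LR05, Theorems 6.5.1 and 8.5.1; BM81]. It states that, in a dominated model, any test between two invariant hypotheses can be replaced by an invariant test without increasing either maximal error probability.

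An invariant test uses $X$ only through the factor $O$ in the QR decomposition $X=OR$. When $\Sigma=I$, the frame $O$ is Haar distributed and independent of $R$. By Bartlett's decomposition, the entries of $R$ are independent, with $R_{jj}^2\sim\chi^2_{N-j+1}$ and $R_{jl}\sim\mathsf N(0,1)$ for $l>j$.

**Lemma 1.** *For $K\le N-p+1$, there is a random $U\in\mathbb R^{p\times K}$, independent of $X$, such that $V=RU/\sqrt N$ has independent $\mathsf N(0,1/p)$ entries. Moreover, $\mathbb E\|U^\top U-I\|_F^2\le2K^2/p$.*

*Proof.* Let $s_j$ consist of the first $K$ coordinates of a uniform unit vector in $\mathbb R^{N-j+1}$, independently over $j$. For $j=p,\dots,1$, define
$$J_j=\sum_{l>j}u_lu_l^\top,\qquad u_j=(I-J_j)^{1/2}s_j.$$
This is legitimate because $|s_j|\le1$ keeps $J_j\preceq I$.

Since $R_{jj}s_j\sim\mathsf N(0,I)$, given all rows after the $j$th, the vector
$$R_{jj}u_j+\sum_{l>j}R_{jl}u_l$$
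is a sum of independent $\mathsf N(0,I-J_j)$ and $\mathsf N(0,J_j)$ vectors. These $p$ sums are therefore independent standard normal vectors. Take $U$ with rows $\sqrt{N/p}\,u_j^\top$.

Finally, $U^\top U=\mathbb E[V^\top V\mid U]$. The moment bound follows from Jensen's inequality. ∎

Our alternatives depend on the covariates only through $XU=\sqrt N\,OV$. It is thus enough to study the *reduced experiment*: the design is $\sqrt N\,O$, and $V$ has an independent Gaussian prior. From now on $x_i$ denotes a row of this design. If $N=\infty$, no reduction is needed; take $x_i\sim\mathsf N(0,I)$ and $U=V$.

#### Step 2: A chain of weak interactions

We may assume that $b$ is small. Fix $\eta\in(0,1)$ and an odd integer $k\sim(1-\eta)\log n/\log\log n$. Set
$$K=2k,\qquad\delta=n^{-\eta/5},\qquad\Delta=\frac{\gamma_n^{k/2}}{k\sqrt n}.$$
Note that $C^k=n^{o(1)}$ for every constant $C$.

Write $z=V^\top x=(z_1,\dots,z_k)$ with $z_j\in\mathbb R^2$. For $j<k$, define the link $h_j=\langle z_j,z_{j+1}\rangle e^{-(|z_j|^2+|z_{j+1}|^2)/2}$. The propensity is
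$$\pi(z)=\bar\pi+b\sin\Big(\frac1{\sqrt k}\sum_{j\text{ odd}}h_j\Big)+b\sin\Big(\frac1{\sqrt k}\sum_{j\text{ even}}h_j\Big)+\delta\sin z_{1,1}.\tag{8}$$
Links of the same parity involve disjoint variables. Hence $|\nabla\pi|+\|\nabla^2\pi\|\le Cb$, and all partial derivatives of order at most five are bounded.

For standard normal $z$, sign and rotation symmetries give
$$\mathbb E\pi=\bar\pi,\qquad\mathbb E[\pi z]=\delta e^{-1/2}\mathbf e_{1,1},\qquad\mathbb E[\pi z_jz_l^\top]=(\bar\pi\mathbf 1_{j=l}+t\mathbf 1_{|j-l|=1})I_2,\tag{9}$$
where $\mathbf e_{1,1}$ is the first coordinate vector and
$$t=b\,\mathbb E\big[z_{1,1}z_{2,1}\sin(h_1/\sqrt k)\big]\big(\mathbb E\cos(h_1/\sqrt k)\big)^{(k-3)/2}\asymp k^{-1/2}.$$

Let $r=t/\bar\pi$. Define $c_0=0$, $c_1=-\bar\pi\Delta e^{1/2}/\delta$, and
$$\bar\pi c_j+t(c_{j-1}+c_{j+1})=0\qquad(1\le j<k).\tag{10}$$
By induction, the $c_j$ alternate in sign, increase in modulus, and satisfy
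$$|c_j|\le C\Delta\delta^{-1}r^{1-j}.\tag{11}$$
Since $r^{-k}=n^{(1-\eta)/2+o(1)}$, we have $\sum_j|c_j|\le\delta$.

For $\tau\in[0,1]$, let $\mathbf c\in\mathbb R^K$ have blocks $c_j(\cos\tau,\sin\tau)$. The outcome is $y=f_\tau(z)+\varepsilon$, where
$$f_\tau(z)=\Delta\cos\tau+\mathbf c^\top z.$$
In the original experiment, this means $\theta=U\mathbf c$ and $\mu=\Delta\cos\tau$. Lemma 1 and the Hessian bound give $\mathbb E_x\pi(U^\top x)-\bar\pi=O_P(k^C/\sqrt p)$. So, with prior probability tending to one, these laws belong to the subclass in Theorem 3.

#### Step 3: The angle cannot be detected

Define the *transverse coordinates* $\zeta_j=\langle z_j,(-\sin\tau,\cos\tau)\rangle$. Then
$$\dot f:=\partial_\tau f_\tau=-\Delta\sin\tau+\sum_jc_j\zeta_j.$$
Split the noise as $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, with independent standard normal parts. Treat $(V,\varepsilon')$ as latent. The complete-data score for $\tau$ is
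$$\mathcal S=\sum_{i\le n}a_i\varepsilon_i''\dot f(V^\top x_i).$$
The score of the mixture is $\mathbb E[\mathcal S\mid\text{data}]$.

At a fixed $\tau$, condition additionally on $y_i'=\mathbf c^\top V^\top x_i+\varepsilon_i'$ for $i\le n$. This can only increase the second moment of the conditional expectation. It also determines each $a_i\varepsilon_i''$, and $\varepsilon''$ is independent of $(V,X,a,y')$. The Fisher information of the mixture therefore satisfies
$$I(\tau)\le n\,\mathbb E\Big[a_1\,\mathbb E[\dot f(V^\top x_1)\mid X,a,y']^2\Big].\tag{12}$$

**Proposition 2.** *The right side of (12) tends to zero, uniformly in $\tau$.*

The proof is in Appendix B. The idea is that the posterior learns the transverse directions one link at a time, losing a factor $r/\sqrt{\gamma_n}$ at each link. The recursion (10) cancels the contribution of every direction but the last.

The total variation distance between the mixtures at $\tau=0$ and $\tau=1$ is at most $\frac12\int_0^1\sqrt{I(\tau)}\,d\tau$, which tends to zero. An estimator with maximal risk below $\Delta(1-\cos1)/8$ would yield a test between $\mu=\Delta$ and $\mu=\Delta\cos1$ with both errors below $1/4$. By Step 1 this is impossible. The minimax risk is thus at least $c\Delta$. Letting $\eta\downarrow0$ completes the proof. ∎

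### 4.3 Proof of Theorem 1

The submodel $\theta=0$, $\pi\equiv\bar\pi$ gives $\mathfrak M_n\ge cn^{-1/2}$. Part (a) follows from Theorem 2 with $\gamma'<1$. Part (b) follows from Theorems 2 and 3, letting $\gamma'\downarrow\gamma$ and $\eta\downarrow0$.

For (c), write $X=[X_1,X_2]$ with $X_1$ square. An upper triangular transformation maps $X$ to $[X_1,0]$. Invariant tests therefore ignore the last covariate, which we call $z$.

Take $\Sigma=I$, and let $\phi$ be the standard normal density. Choose $s>0$ so that $g(z)=\min\{\phi(z-s),\phi(z+s)\}$ integrates to $\bar\pi$. Consider the two models
$$\pi_\pm(z)=g(z\mp s)/\phi(z),\qquad y=(z\mp s)/(1+s)+\varepsilon,\qquad\varepsilon\sim\mathsf N(0,1).$$
Both satisfy A1, and they induce the same law of $(X_1,a,ay)$. Their means differ by $2s/(1+s)$. The Hunt–Stein theorem gives $\mathfrak M_n\ge c$, while $\mathfrak M_n\le M$ trivially. ∎

## 5 Discussion

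In model (1), a propensity model and knowledge of the covariates do different jobs. Consistency needs no propensity model, provided $\lim p/N<1$. Additional covariate vectors enlarge the root-$n$ range according to (2), but never past $p=n\bar\pi/(1-\bar\pi)$.

Several matters remain open. We do not treat $p/N\to1$, and at $\gamma=1$ we do not decide whether the rate is exactly $n^{-1/2}$. For finite $N$, the lower bound uses covariances with unrestricted condition number. Our case $N=\infty$ includes a known covariate mean, which [CW23] do not assume; the lower bound applies to their information setting, but the matching upper bound is not proved there. Finally, we do not give confidence intervals or treat non-Gaussian covariates.

## Appendix A: Proof of Proposition 1

Write $x_i$ for $\tilde x_i$. Let $G(u)$ be the inverse matrix in (3), and let $G_j$ be its version with unit $j$ deleted. Fix a small $u_0>0$.

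In this appendix, $O(s)$ denotes a random quantity whose norm has every fixed moment norm bounded by a constant times $s$. The bound is uniform over indices and over complex $|u|\le u_0$. Transposes involve no conjugation.

We use the following consequence of Burkholder's inequality. If $Y_j$ does not depend on unit $j$ and $Y-Y_j=O(s)$ for every $j$, then
$$Y-\mathbb EY=O(s\sqrt n).\tag{13}$$

### A.1 Leave-one-out identities

We treat two linear systems together. In the first, $h=0$ and the $y_i^*$ are as in Section 2. In the second, $h$ is a fixed real vector of bounded norm and all $y_i^*=0$. Put
$$\hat h=G\Big(h+\sum_i\frac{x_iy_i^*}{1-d\omega_i}\Big),\qquad h_u=H_u\Big(h+\sum_i\mathbb Ex_iy_i^*\Big),\qquad D=\hat h-h_u.$$
In the first system, $\widehat F-F=v^\top D$. In the second, $\hat h=Gh$.

Define $D_j$ by deleting unit $j$ from $\hat h$, and set
$$r_j=y_j^*-\omega_jx_j^\top h_u,\qquad s_j=r_j-\omega_jx_j^\top D_j,\qquad\kappa_j=\omega_j(x_j^\top G_jx_j-d).$$
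By construction, $h+\sum_j\mathbb Ex_jr_j=0$. Apply the Sherman–Morrison formula to $\hat h$, to its normal equations, and to $\operatorname{tr}(GG^{-1})=d$. This gives
$$D-D_j=\frac{G_jx_js_j}{1+\kappa_j},\qquad h+\sum_j\frac{x_js_j}{1+\kappa_j}=0,\qquad\sum_j\frac{(1-d\omega_j)\kappa_j}{1+\kappa_j}=0.\tag{14}$$

### A.2 Bounds near the origin

Let $Z$ be the largest norm among the normalized Gram matrix, its inverse, and their leave-one-out versions. Gaussian singular value bounds [CD05] give $\mathbb P(Z>s)\le s^{-cn}$ for $s\ge C$. (Rotate the intercept column onto a coordinate axis.) Since $Z$ is symmetric in the units, conditioning on the indicators amounts to conditioning on $n_1$. Each retained value of $n_1$ has probability at least $e^{-Cn^{1/3}}$, so $Z=O(1)$ conditionally.

For small $u_0$, the weights $\omega_i/(1-d\omega_i)$ are close, in relative terms, to $1/(N-d)$. Hence $\|G\|$, $\|G_j\|$, $D$ and $D_j$ are $O(1)$, and $s_j=O(1/n)$. Moreover,
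$$\frac{1+\kappa_j}{1-d\omega_j}=1+\frac{\omega_j}{1-d\omega_j}x_j^\top G_jx_j$$
lies in a narrow sector around the positive axis, has modulus at least one, and is $O(1)$. In particular, the rank-one matrix $G-G_j$ has Frobenius norm and trace $O(1)$.

Let $\xi_j=x_j^\top G_jx_j-\operatorname{tr}G_j$, which is $O(\sqrt n)$ by (6). Then
$$\kappa_j=\omega_j(\xi_j+\operatorname{tr}G-d)+O(1/n).\tag{15}$$
Insert this in the numerators of the last identity of (14). By the sector property, the resulting coefficient of $\operatorname{tr}G-d$ has reciprocal $O(1)$. Thus $\operatorname{tr}G-d=O(\sqrt n)$ and $\kappa_j=O(n^{-1/2})$. Expanding the same identity once more and using (4) yields
$$(1-d/N)(1-\hat\gamma u^2)(\operatorname{tr}G-d)=-\sum_j\omega_j(1-d\omega_j)\xi_j+O(1).\tag{16}$$

For a deterministic vector $t$ of bounded norm, (14) gives $t^\top(D-D_j)=O(1/n)$. Multiply the middle identity of (14) by $t^\top H_u$ and take expectations. Since $\mathbb Ex_js_j=\mathbb Ex_jr_j-\omega_jS_j\mathbb ED_j$, we obtain
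$$\mathbb E\,t^\top D=-\sum_j\mathbb E\big[(t^\top H_ux_j)s_j\kappa_j\big]+O(1/n).\tag{17}$$
Together with (13), this shows that $t^\top D=O(n^{-1/2})$. Summing over rows, $BD=O(n^{-1/2})$ for every deterministic $B$ with $\|B\|_F\le C$.

### A.3 A two-point identity

Let primes denote evaluation at $u'$. By (14),
$$x_j^\top D'=x_j^\top D_j'+ds_j'+O(n^{-1/2}).$$
Multiply the middle identity of (14) by $D'^\top$ and take expectations:
$$\sum_j\mathbb E[(x_j^\top D_j')s_j]+d\sum_j\mathbb E[s_js_j']=O(n^{-1/2}).$$
Integrate over unit $j$ first, and use $\|S_j-I\|_F\le C$ with the last two bounds of Section A.2. Up to $O(n^{-1/2})$, the first sum is $-\mathbb ED^\top D'$ and the second is
$$d\sum_j\mathbb Er_jr_j'+d\sum_j\omega_j\omega_j'\,\mathbb ED^\top D'.$$
Also $D^\top D'-D_j^\top D_j'=O(1/n)$, so (13) applies. With (4), we conclude that
$$D(u)^\top D(u')=\frac{d\sum_j\mathbb E\,r_j(u)r_j(u')}{(1-d/N)(1-\hat\gamma uu')}+O(n^{-1/2}).\tag{18}$$

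### A.4 Taylor coefficients

Call a random analytic function $Y$ *tame at scale $s$* if, for some fixed $L$ and $C$,
$$[u^m](q_0^LY)=O\big((m+1)^C\hat\gamma^{m/2}s\big)\qquad(m\le k).$$
We use the Frobenius norm for matrices. By (7) and Hölder's inequality, scales add under sums and multiply under products. Multiplication by $H_u$ or by $(1-\hat\gamma u^2)^{-1}$ preserves tameness. Any function that is $O(n^{-1/2}s)$ on $|u|\le u_0$ is tame at scale $s$, by Cauchy's formula and $C^k=n^{o(1)}$.

Multiply (18) by $q_0(u)q_0(u')$ and extract the coefficient of $u^mu'^m$. The left side gives $|[u^m](q_0D)|^2$, since the coefficients are real. On the right, the numerator becomes entire and is bounded by $Ce^{C(|u|^2+|u'|^2)}$. The coefficient is therefore $O(\hat\gamma^m)$, and $D$ is tame at scale 1.

Apply this to the second system, with $h=v$ and with $h$ ranging over an orthonormal basis. It follows that $Gv$ is tame at scale 1 and $G$ is tame at scale $\sqrt n$. The bounds on leave-one-out differences transfer these conclusions to $D_j$, $G_jv$ and $G_j$. By independence and (6), applied to each coefficient:

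- $v^\top G_jx_j$ and $v^\top H_ux_j$ are tame at scale 1;
- $s_j$ is tame at scale $1/n$;
- $\xi_j$ is tame at scale $\sqrt n$.

Equations (15) and (16) then show that $\kappa_j$ is tame at scale $n^{-1/2}$. By (17), so is $\mathbb E\,v^\top D$.

Finally, $v^\top(D-D_j)=(v^\top G_jx_j)s_j+O(n^{-3/2})$ is tame at scale $1/n$. Applying (13) to each coefficient shows that $v^\top D-\mathbb E\,v^\top D$ is tame at scale $n^{-1/2}$. Hence so is $\widehat F-F$. ∎

## Appendix B: Proof of Proposition 2

Fix $\tau$, and rotate each block $z_j$ so that $\zeta_j$ is one of its coordinates. The prior on $V$ is unchanged. Write $\partial_j=\partial/\partial\zeta_j$. A subscript $j$ on a column of $V$, or on an entry of a $K$-dimensional vector or matrix, refers to $\zeta_j$. The transverse entries of $\mathbf c$ are zero.

Let $\alpha=p/N\le1-c$. The symbol $e_n$ denotes a quantity of size $n^{-1/2+o(1)}$, uniform in all indices and in $\tau$.

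For $0\le l\le\lceil\log_2n\rceil$, let $\mathsf M_l$ be the following model. The design is $\sqrt N$ times a Haar $(N-l)\times p$ frame, or is standard Gaussian if $N=\infty$. The pairs $(a_i,y_i')$ are observed for its first $n-l$ rows. Thus (12) concerns $\mathsf M_0$. Define
$$\varrho_j^{(l)}=\big(\mathbb E\,|\mathbb E[V_j\mid\text{data}]|^2\big)^{1/2}\le1\quad\text{in }\mathsf M_l,\qquad\varrho_0^{(l)}=\varrho_{k+1}^{(l)}=0.$$

### B.1 The posterior

Let $\ell(a,z)$ be the Bernoulli log-likelihood for (8). Up to a constant, the log posterior density is
$$-\frac p2\|V\|_F^2+\sum_i\Big\{\ell(a_i,V^\top x_i)-\frac12(y_i'-\mathbf c^\top V^\top x_i)^2\Big\}.$$
Let $\mathcal E$ be the event that both $|y'|$ and the operator norm of the first $n-l$ design rows are at most $C\sqrt n$. It has probability at least $1-e^{-cn}$; for the design, represent the Haar frame as a whitened Gaussian matrix.

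Since $\|\nabla^2\ell\|\le Cb$, the posterior is $p/2$-strongly log-concave on $\mathcal E$ when $b$ is small. By the Bakry–Émery criterion [BGL14], it satisfies Poincaré and logarithmic Sobolev inequalities with constants $O(1/p)$. Its mean $m$ satisfies
$$\|m\|_F\le C\delta\qquad\text{on }\mathcal E.\tag{19}$$
To see this, delete the last term of (8) and the terms linear in $y'$. The resulting density is even. The deleted part of the log density has gradient at most $Cp\delta$ in Frobenius norm. Interpolate linearly between the two log densities. By the Poincaré inequality, the mean moves at speed at most $(2/p)\,Cp\delta$.

### B.2 Adding one unit

Work in $\mathsf M_l$, with law $P$, and put $x=x_1$, $z=V^\top x$ and $y=y_1'$. Let $\mathcal G$ contain all data except $a_1$.

Let $B=(I-xx^\top/N)^{1/2}$. Replace $V$ by $V^\circ=BV$, and each other row $x_i$ by $B^{-1}x_i$. By left rotation invariance, the new rows form a design of type $\mathsf M_{l+1}$ that is independent of $x$. Let $\mathcal D$ consist of these rows and their observations.

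We may write $B^{-1}x=\sqrt N\,g/\chi$, with independent $g\sim\mathsf N(0,I_p)$ and $\chi^2\sim\chi^2_{N-l-p}$. We include $(g,\chi)$ in $\mathcal G$, which adds only independent randomness.

Let $P^\circ$ be the law under which $(V^\circ,\mathcal D)$ follows $\mathsf M_{l+1}$, while $g$, $\chi$ and $y\sim\mathsf N(0,1)$ are independent of it and of each other. A Gaussian change of variables gives
$$\frac{dP}{dP^\circ}=\Lambda=\Big(1+\frac{|g|^2}{\chi^2}\Big)^{K/2}\exp\Big\{-\frac\alpha2|z|^2+y\,\mathbf c^\top z-\frac12(\mathbf c^\top z)^2\Big\},\qquad z=\frac{\sqrt N}\chi V^{\circ\top}g.$$
For $N=\infty$, read $B=I$, $\alpha=0$, $\sqrt N/\chi=1$ and $|g|^2/\chi^2=0$.

Let $\langle\cdot\rangle$ denote the posterior given $\mathcal D$ under $P^\circ$, and let $\mathcal E$ now refer to $\mathcal D$. Put $m=\mathbf 1_{\mathcal E}\langle V^\circ\rangle$ and $Q=m^\top m$.

We compare $P$ with a Gaussian law $P_*$. Start from $P^\circ$, take an independent $\xi\sim\mathsf N(0,I_K)$, and redefine
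$$z=(1-\alpha)^{-1/2}\{m^\top g+(I-Q)^{1/2}\xi\}.$$
Then tilt by $\Lambda_*(z)$, which is $\Lambda$ with its prefactor replaced by $(1-\alpha)^{-K/2}$.

Under $P_*$, the variable $\mathcal D$ follows $\mathsf M_{l+1}$. Given $\mathcal D$, the vector $(z,g,y)$ is centered Gaussian and $z\sim\mathsf N(0,I)$. Write $\Gamma h=\mathbb E_*[h(z)\mid\mathcal G]$. Given $\mathcal D$, the conditional mean $\hat z=\Gamma z$ has covariance
$$\widetilde Q=I-\{I+(1-\alpha)Q(I-Q)^{-1}+\mathbf c\mathbf c^\top\}^{-1}.$$
By (19) and the inequality $I-(I+E)^{-1}\preceq E$ for $E\succeq0$,
$$\operatorname{tr}\widetilde Q\le C\delta^2,\qquad\mathbb E_*\widetilde Q_{jj}\le(1-\alpha)(1+C\delta^2)(\varrho_j^{(l+1)})^2.\tag{20}$$

Let $\mathcal F$ be the intersection of $\mathcal E$ with the events
$$\Big|\frac{\chi^2}{N-p}-1\Big|+\Big|\frac{|g|^2}p-1\Big|\le\frac{\log n}{\sqrt n},\qquad|y|\le\log n,\qquad|m^\top g|\le\delta\log n.$$
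Its complement has probability $O(n^{-10})$ under all three laws. For the last condition, note that after $y$ is integrated out, both densities are at most $C^k$ on the first event. On $\mathcal F$, we have $|\hat z|\le C\delta\log n$.

Write $\|\cdot\|_P$ and $\|\cdot\|_*$ for the $L^2$ norms under $P$ and $P_*$.

**Lemma 2.** *Suppose that $h$ and its partial derivatives up to order four are bounded by $C(1+|z|)$. Then, for every bounded $\mathcal G$-measurable $Y$,*
$$\big\|\mathbb E[h(z)\mid\mathcal G]-\mathbf 1_{\mathcal F}\Gamma h\big\|_P\le e_n,\qquad\|Y\|_P\le\|Y\|_*+e_n\|Y\|_\infty.$$

*Proof.* Fix $\mathcal D\in\mathcal E$ and $|y|\le\log n$. The function $\varphi(s)=(h\Lambda_*)(s/\sqrt{1-\alpha})$ has derivatives up to order four bounded by $n^{o(1)}e^{|s|}$. For $(s,s')\sim\mathsf N(0,\Xi)$, let $\Psi(\Xi)=\mathbb E\varphi(s)\varphi(s')$. Gaussian integration by parts bounds the first two derivatives of $\Psi$ by $n^{o(1)}e^{C\operatorname{tr}\Xi}$.

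Let $\Xi^{12}$ be the Gram matrix of two independent posterior draws $(V^1,V^2)$. Let $\Xi^1$ be its average over $V^2$, and $\bar\Xi$ its average over both. With $J=\langle V^{\circ\top}V^\circ\rangle-Q$,
$$\mathbb E_g\Big(\langle\varphi(V^{\circ\top}g)\rangle-\mathbb E_\xi\varphi(m^\top g+J^{1/2}\xi)\Big)^2=\big\langle\Psi(\Xi^{12})-2\Psi(\Xi^1)+\Psi(\bar\Xi)\big\rangle.$$
Expand about $\bar\Xi$. The constant terms cancel, and the linear terms have mean zero. By strong log-concavity, each entry of $\Xi^{12}-\bar\Xi$ and of $\Xi^1-\bar\Xi$ has $L^4$ norm at most $C\sqrt{k/p}$. Also $\langle e^{C\|V^\circ\|_F^2}\rangle=n^{o(1)}$. The last display is therefore at most $e_n^2$.

By Jensen's inequality, $J-(I-Q)=\langle V^{\circ\top}V^\circ\rangle-I$ has $L^2(P^\circ)$ norm at most $CK/\sqrt p$. Replacing $J$ by $I-Q$ thus costs $e_n$. On $\mathcal F$, replacing $\chi^2$ by $N-p$ and $|g|^2$ by $p$ changes $h\Lambda$ by at most $e_ne^{|V^{\circ\top}g|}$.

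Consequently, $A_h=\mathbb E^\circ[h\Lambda\mid\mathcal G]$ and $A_h^*=\mathbb E_\xi[h\Lambda_*]$ satisfy
$$\|\mathbf 1_{\mathcal F}(A_h-A_h^*)\|_{L^2(P^\circ)}\le e_n.\tag{21}$$
The functions $A_1$ and $A_1^*$ are the densities of $P$ and $P_*$ on $\mathcal G$. Evaluating the Gaussian integral shows that $A_1^*=1+o(1)$ on $\mathcal F$. Hence $\|\sqrt{A_1}-\sqrt{A_1^*}\|_{L^2(P^\circ)}\le e_n$, which proves the second claim.

For the first claim, the two conditional expectations are $A_h/A_1$ and $A_h^*/A_1^*$. On $\mathcal F$, we have $|\Gamma h|\le C\sqrt k$, so (21) gives the bound on $\mathcal F\cap\{A_1\ge1/4\}$. By (21) and Chebyshev's inequality, the remaining event has $P$-probability at most $e_n^2$. Every fixed moment of $h(z)$ is $n^{o(1)}$, so Hölder's inequality bounds the contribution of this event by $e_n$. ∎

We also need a property of $\Gamma$. Suppose that $h$ has bounded Gaussian $L^2$ norm and that all its Hermite terms have degree at least two. Then
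$$\|\Gamma h\|_*\le Ck\delta^2.\tag{22}$$
If each term also involves one of $\zeta_{j-1},\zeta_j,\zeta_{j+1}$, then
$$\|\Gamma h\|_*\le Ck\delta\sum_{|i-j|\le1}\varrho_i^{(l+1)}.\tag{23}$$
Indeed, by Jensen's inequality, $\mathbb E_*[(\Gamma h)^2\mid\mathcal D]$ is increasing in $\widetilde Q$. Also $\widetilde Q\preceq K\operatorname{diag}(\widetilde Q)\preceq I$. For a diagonal covariance $\operatorname{diag}(d_i)$, this second moment equals $\sum_\nu\hat h_\nu^2\prod_id_i^{\nu_i}$, where the $\hat h_\nu$ are the normalized Hermite coefficients. Both bounds now follow from (20).

### B.3 Decay along the chain

Integration by parts in the posterior gives
$$p\,\mathbb E[V_j\mid\text{data}]=\sum_ix_i\,\mathbb E[\partial_j\ell(a_i,V^\top x_i)\mid\text{data}].$$
Take the inner product with $\mathbb E[V_j\mid\text{data}]$, use exchangeability, and sum over $a_1\in\{0,1\}$. With $\hat\pi=\mathbb E[\pi(z)\mid\mathcal G]$, this gives the exact identity
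$$(\varrho_j^{(l)})^2=\frac{n-l}p\,\mathbb E\,\frac{\mathbb E[\partial_j\pi\mid\mathcal G]\,\operatorname{Cov}(\zeta_j,\pi\mid\mathcal G)}{\hat\pi(1-\hat\pi)}.\tag{24}$$

By Lemma 2, up to $L^2$ errors $e_n$, the two factors in the numerator are $\mathbf 1_{\mathcal F}$ times
$$\Gamma\partial_j\pi\qquad\text{and}\qquad\Gamma(\zeta_j\pi)-\Gamma\zeta_j\,\Gamma\pi=\Gamma\partial_j\pi-(\widetilde Q\,\Gamma\nabla\pi)_j.$$
Both are bounded, and $|(\widetilde Q\,\Gamma\nabla\pi)_j|\le C\delta\widetilde Q_{jj}^{1/2}$.

The denominator in (24) is bounded below. Moreover, $\hat\pi$ is within $e_n$ of $\mathbf 1_{\mathcal F}\Gamma\pi$ in $L^2$, and $|\Gamma\pi-\bar\pi|\le n^{-c}$ on $\mathcal F$. The Cauchy–Schwarz inequality and Lemma 2 therefore yield
$$\varrho_j^{(l)}\le(1+n^{-c})\sqrt{\frac n{p\bar\pi(1-\bar\pi)}}\;\|\Gamma\partial_j\pi\|_*+C\delta\varrho_j^{(l+1)}+e_n.$$

The last term of (8) contributes at most $\delta\mathbf 1_{j=1}$ to $\|\Gamma\partial_j\pi\|_*$. By (9), the rest of $\partial_j\pi$ has mean zero and linear part $t(\zeta_{j-1}+\zeta_{j+1})$, where $\zeta_0=\zeta_{k+1}=0$.

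Each of the first two sine terms in (8) is unchanged if the transverse coordinates at both ends of one of its links change sign. Its $\partial_j$ derivative is thus zero, or odd under this operation for the link containing $j$. So (23) applies to its higher Hermite terms.

Set
$$\lambda=t\sqrt{\frac{n(1-\alpha)}{p\bar\pi(1-\bar\pi)}}=\frac r{\sqrt{\gamma_n}}\asymp k^{-1/2}.$$
Using (20), we obtain
$$\varrho_j^{(l)}\le\lambda\big(\varrho_{j-1}^{(l+1)}+\varrho_{j+1}^{(l+1)}\big)+n^{-c}\sum_{|i-j|\le1}\varrho_i^{(l+1)}+C\delta\mathbf 1_{j=1}+e_n.$$
Because $\lambda^2\le C/k$, the sequence $C'\{\delta[\lambda(1+C'/k)]^{j-1}+e_n\}$ is a supersolution for large $C'$. The maximal excess over this sequence at least halves whenever $l$ decreases by one. Starting from $l=\lceil\log_2n\rceil$ gives
$$\varrho_j^{(1)}\le C\delta\lambda^{j-1}+e_n\qquad(1\le j\le k).\tag{25}$$

### B.4 Completion of the proof

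Take $l=0$. By Bayes' rule, the expectation in (12) equals $\mathbb E\{\mathbb E[\pi\dot f\mid\mathcal G]^2/\hat\pi\}$. Lemma 2, applied to $\pi\dot f/\delta$, bounds its square root by $C\|\Gamma(\pi\dot f)\|_*+\delta e_n$. We examine the Hermite components of $\pi\dot f$.

*Degree zero.* By (9), the mean is $-(\bar\pi\Delta+c_1\delta e^{-1/2})\sin\tau=0$.

*Degree one.* By (9) and (10), the linear part is
$$(\bar\pi c_k+tc_{k-1})\zeta_k-\Delta\delta e^{-1/2}(\sin\tau)\,z_{1,1},$$
where $z_{1,1}$ is the original coordinate in (8). By (11), (20) and (25), its contribution is at most
$$C\Delta\gamma_n^{-k/2}+\delta e_n+C\Delta\delta^2.$$

*Higher degrees.* The sign symmetries of Section B.3 allow us to apply (23) to each $\zeta_j\pi$. The only exception is the term $\delta\zeta_1\sin z_{1,1}$. For this term and for $\Delta\pi\sin\tau$, use (22). The total contribution is at most
$$Ck\delta\sum_j|c_j|\sum_{|i-j|\le1}\varrho_i^{(1)}+Ck\delta^2(\Delta+\delta|c_1|)\le k^C\delta\Delta+\delta e_n.$$
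Here we used (11), (25) and $\lambda\le r$.

Since $\Delta=\gamma_n^{k/2}/(k\sqrt n)$, the square root of the right side of (12) is at most $C/k+\delta n^{o(1)}$. This tends to zero. ∎

## References

- [AIW18] S. Athey, G. Imbens and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B*, 2018.
- [BCPS21] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz. Performance of Bayesian linear regression in a model with mismatch. Preprint, 2021.
- [BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [BM81] J. Bondar and P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 1981.
- [CD05] Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
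- [CLM24] X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- [CW23] M. Celentano and M. J. Wainwright. Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
- [ElK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.
- [GKS63] N. Giri, J. Kiefer and C. Stein. Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.*, 1963.
- [JMSS25] K. Jiang, R. Mukherjee, S. Sen and P. Sur. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. *Ann. Statist.*, 2025.
- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
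- [LR05] E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
- [Lu26] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [RLTV08] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- [Sim05] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.
- [Tal11] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.
- [Win80] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 1980.
- [Yad22] S. Yadlowsky. Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.
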